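\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bo}{\mathrm{bo}}
\newcommand{\erm}{\mathrm{erm}}
\newcommand{\fo}{f_{\mathrm{out}}}
\newcommand{\ws}{w_{\star}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the joint law of uncertainties\\ in high-dimensional linear classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The confidence reported by a classifier is hard to interpret when there are about as many samples as dimensions. For Gaussian inputs and probit labels, Clart\'e, Loureiro, Krzakala and Zdeborov\'a found the limiting joint law of the oracle, Bayes-optimal and logistic confidences. Their proof imports the replica formula for generalised linear models, the asymptotics of convex risk minimisation, and the general state evolution theorem for message passing. We give a self-contained proof that uses none of the three. Both estimators are weighted sums of the samples. Removing a single sample turns this identity into the self-consistent equations, and a two-line second-moment computation shows that the random overlaps satisfy them, with no prior concentration estimate. The proof covers every sample ratio, every noise level including zero, and every positive regularisation.
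\end{abstract}

\section{Introduction}

A prediction can be uncertain because labels are noisy or because training data are scarce. In a teacher--student model the two effects can be separated by comparing three probabilities for the label of one test point: that of an oracle who knows the teacher, that of the Bayesian posterior, and that of a trained classifier. The main result of Clart\'e et al.\ \cite[Theorem 3.2]{CLKZ} gives their joint law for probit data and ridge-regularised logistic regression. It is the image of a three-dimensional Gaussian, whose covariance solves explicit equations.

Nearly all the difficulty lies in finding this covariance, and \cite{CLKZ} obtains it from three separate theories. The Bayesian overlap comes from the replica formula, proved by adaptive interpolation and concentration of a perturbed model \cite{BKMMZ}. The logistic overlaps come from the convex Gaussian min-max theorem and an analysis of the resulting saddle point \cite{TAH,Loureiro}. The link with generalised approximate message passing (GAMP) comes from general state evolution \cite{Rangan,JM}.

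Here we prove the whole statement directly. Beyond textbook probability, the only input is the Brascamp--Lieb variance inequality.

\paragraph{Main contributions --}
\begin{itemize}
\item One lemma (Lemma \ref{lem:close}) gives both the Bayesian and the logistic overlaps. It needs only the effect of removing one sample. No free energy, interpolation, Gaussian comparison or removal of a coordinate is involved, and concentration is part of the conclusion.
\item Two short monotonicity arguments show that the self-consistent equations have unique solutions. We also show that the limiting covariance is invertible, as the density formula requires. Both points are left implicit in \cite{CLKZ}.
\item The joint law is obtained without any algorithm. For the clause of the theorem about GAMP, we write down an explicit approximate trajectory, driven by a Gaussian random walk, and check that it satisfies the recursion.
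\end{itemize}

\paragraph{Related work --}
\textbf{Cavity method for posteriors:} The closest work in method is that of Barbier, Chen, Panchenko and S\'aenz \cite{BCPS} on mismatched linear regression, which builds on \cite[Chapter 3]{Talagrand}. They already replace the removal of a coordinate by an integration by parts. They first prove concentration of the overlaps, and they assume uniqueness of the fixed point. S\'aenz and Sur \cite{SS} treat generalised linear models by removing both samples and coordinates, also assuming uniqueness. Chen and El Alaoui \cite{CE} prove large deviations and uniqueness for a logistic posterior with fewer samples than dimensions. The joint law of \cite{CLKZ} was extended to random features in \cite{CLKZ2}.

\noindent\textbf{Risk minimisation:} The leave-one-out Newton step in Appendix \ref{app:erm} is El Karoui's \cite{EK}, and was used for logistic regression in \cite{SC}. Bellec \cite{Bellec} also works with random order parameters built from the inverse Hessian. Our uniqueness argument is a direct form of the convexity exploited through infinite-dimensional problems in \cite{MRSY,KB}.

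\noindent\textbf{Other borrowed ideas:} Testing a mean-field equation against its own residual is in the spirit of Chatterjee \cite{Chatterjee}. The two-replica proof of Lemma \ref{lem:gauss} is classical \cite{DF}. Lemma \ref{lem:info} is a vector form of the information bound of \cite{RZ}. The facts about the Mills ratio go back to \cite{Sampford}, and the Cauchy--Schwarz comparison of a loss with the optimal score appears in \cite{TPT}. Appendix \ref{app:gamp} uses Bolthausen's conditioning \cite{Bolthausen,BM}. Orthogonal increments in message passing have been exploited before, for instance in \cite{Montanari,Takeuchi}. The use of the Nishimori identity for the overlap between the two estimators is from \cite{CLKZ}.

\paragraph{Notation --}
$\phi$ and $\Phi$ are the standard normal density and distribution function, and $\Phi(u/0)$ means the indicator of $u>0$. The logistic function is $\sigma(u)=1/(1+e^{-u})$. The letters $G$ and $\xi$ denote independent standard Gaussians. $\|\cdot\|$ is the Euclidean or operator norm, and $\odot$ is the entrywise product. We write $a\approx b$ if $\|a-b\|\to0$ in probability as $d\to\infty$, and $O_P$ for a bound in probability.

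\section{Setting}

\noindent\textbf{The data model --}
Fix $\alpha>0$, $\tau\ge0$ and $\lambda>0$, and let $n,d\to\infty$ with $n/d\to\alpha$. Draw independently $\ws\sim\N(0,I_d)$, inputs $x_1,\dots,x_n\sim\N(0,I_d/d)$ and noises $\xi_1,\dots,\xi_n\sim\N(0,1)$. Set
\[
z_\mu=x_\mu\cdot\ws,\qquad y_\mu=\sign(z_\mu+\tau\xi_\mu),\qquad \D=(x_\mu,y_\mu)_{\mu\le n}.
\]
The matrix $X\in\R^{n\times d}$ has rows $x_\mu$, and $x\sim\N(0,I_d/d)$ is an independent test point.

\medskip\noindent\textbf{Considered classifiers --}
Let $\langle\cdot\rangle$ be the average over the posterior, whose density is proportional to $e^{-\|w\|^2/2}\prod_\mu\Phi(y_\mu\,x_\mu\cdot w/\tau)$. Put
\[
\bar w=\langle w\rangle,\qquad Q=1-\tfrac1d\langle\|w-\bar w\|^2\rangle .
\]
Let $\hat w$ minimise the empirical risk
\begin{equation}\label{eq:risk}
L(w)=\sum_{\mu\le n}\ell(y_\mu,x_\mu\cdot w)+\frac\lambda2\|w\|^2,\qquad \ell(y,u)=\log(1+e^{-yu}).
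\end{equation}
The oracle, Bayes-optimal and logistic confidences are
\[
f_\star(x)=\Phi(x\cdot\ws/\tau),\qquad \hat f_\bo(x)=\langle\Phi(x\cdot w/\tau)\rangle,\qquad \hat f_\erm(x)=\sigma(x\cdot\hat w).
\]

\noindent\textbf{Self-consistent equations --}
Define
\[
\fo(y,\omega,V)=\partial_\omega\log\Phi\Big(\frac{y\omega}{\sqrt{V+\tau^2}}\Big),\qquad
f_\erm(y,\omega,V)=\frac{\mathrm{prox}_{V\ell(y,\cdot)}(\omega)-\omega}{V},
\]
where $\mathrm{prox}_{V\ell(y,\cdot)}(\omega)$ minimises $(u-\omega)^2/2+V\ell(y,u)$ over $u$. In scalar expectations, $z\sim\N(0,1)$ and $y=\sign(z+\tau\xi)$.

For $q\in[0,1)$, let $(z,\eta)$ be centred Gaussian with $\E z\eta=\E\eta^2=q$, and put $A(q)=\alpha\E\fo(y,\eta,1-q)^2$. The Bayesian equation is
\begin{equation}\label{eq:bo}
\frac1{1-q_\bo}=1+A(q_\bo).
\end{equation}
For $V>0$ and $q_\erm\ge m^2$, let $(z,\omega)$ be centred Gaussian with $\E z\omega=m$ and $\E\omega^2=q_\erm$, and put $g=f_\erm(y,\omega,V)$. The logistic equations are
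\begin{equation}\label{eq:erm}
\begin{gathered}
V=\frac1{\lambda+\hat V},\qquad m=\frac{\hat m}{\lambda+\hat V},\qquad q_\erm=\frac{\hat m^2+\hat q}{(\lambda+\hat V)^2},\\
\text{where}\qquad \hat V=-\alpha\E\,\partial_\omega g,\qquad \hat m=\alpha\E[zg-m\,\partial_\omega g],\qquad \hat q=\alpha\E g^2 .
\end{gathered}
\end{equation}

\section{Technical theorems}

The first statement says that the posterior looks Gaussian in the direction of a fresh sample. We use it for the test point and for a removed training point.

\begin{lemma}[Sample-wise Gaussianity]\label{lem:gauss}
We have $Q\in[0,1]$. For every bounded continuous $\varphi:\R\to\R$,
\[
\langle\varphi(x\cdot w)\rangle\approx\E_G\,\varphi\big(x\cdot\bar w+\sqrt{1-Q}\,G\big).
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{GAMP, as in \cite{CLKZ}}\label{alg}
Start from $\hat w^0=0$, $c^0=\one$, $g^{-1}=0$, and let $\bm y=(y_\mu)_{\mu\le n}$. For $t\ge0$, with functions applied entrywise:
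\begin{align*}
v^t&=(X\odot X)c^t, & \omega^t&=X\hat w^t-v^t\odot g^{t-1},\\
g^t&=\fo(\bm y,\omega^t,v^t), & a^t&=-(X\odot X)^\top\partial_\omega\fo(\bm y,\omega^t,v^t),\\
c^{t+1}&=1/(1+a^t), & \hat w^{t+1}&=c^{t+1}\odot(X^\top g^t+a^t\odot\hat w^t).
\end{align*}
\end{algorithm}

The second statement is Theorem 3.2 of \cite{CLKZ}, with uniqueness and invertibility added.

\begin{theorem}[Joint statistics]\label{thm}
Let $\alpha>0$, $\tau\ge0$ and $\lambda>0$.
\begin{enumerate}
\item[(i)] Each of \eqref{eq:bo} and \eqref{eq:erm} has exactly one solution. The Gram matrix of $(\ws,\bar w,\hat w)/\sqrt d$ converges in probability to the positive definite matrix
\[
\Sigma=\begin{pmatrix}1&q_\bo&m\\ q_\bo&q_\bo&m\\ m&m&q_\erm\end{pmatrix}.
\]
\item[(ii)] Let $\tau'=\sqrt{\tau^2+1-q_\bo}$ and $(z,\eta,\omega)\sim\N(0,\Sigma)$. Then $(f_\star(x),\hat f_\bo(x),\hat f_\erm(x))$ converges in law to $(\Phi(z/\tau),\Phi(\eta/\tau'),\sigma(\omega))$. For $\tau>0$ the limit has density
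\begin{equation}\label{eq:rho}
\rho(a,b,c)=\tau\tau'\,\frac{\N\big((\tau\Phi^{-1}(a),\,\tau'\Phi^{-1}(b),\,\sigma^{-1}(c))\,\big|\,0,\Sigma\big)}{\phi(\Phi^{-1}(a))\,\phi(\Phi^{-1}(b))\,\sigma'(\sigma^{-1}(c))}.
\end{equation}
\item[(iii)] There are numbers $q_t\uparrow q_\bo$ such that, for each $t$, the iterates of Algorithm \ref{alg} satisfy
\[
\tfrac1d\,\hat w^t\cdot\ws\approx\tfrac1d\|\hat w^t\|^2\approx q_t,\qquad \tfrac1d\|\hat w^t-\bar w\|^2\approx q_\bo-q_t .
\]
Thus, as $d\to\infty$ and then $t\to\infty$, the GAMP estimator can replace $\bar w$ in (i). Its confidence $\Phi\big(x\cdot\hat w^t/\sqrt{\tau^2+c^t\cdot(x\odot x)}\big)$ can replace $\hat f_\bo(x)$ in (ii).
\end{enumerate}
\end{theorem}

\paragraph{Reading of the original statement --}
We have corrected three misprints.
\begin{itemize}
\item The loss in \cite{CLKZ} carries a factor $1/n$, which would make $m$ and $q_\erm$ vanish. The equations there correspond to \eqref{eq:risk}.
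\item The left side of \eqref{eq:bo} is printed as $1/q_\bo$, which would give perfect recovery as $\alpha\to0$.
\item $\hat m$ is printed as $\alpha\E g$, which is zero by symmetry. Appendix A of \cite{CLKZ} derives $\alpha\E\,\partial_zg$, with the derivative acting through the label. Gaussian integration by parts turns this into our expression.
\end{itemize}
We also fix two conventions. We take $\lambda>0$, so that the minimiser always exists; the unregularised curves of \cite{CLKZ} are limits $\lambda\to0^+$. The algorithm in \cite{CLKZ} has an unspecified number of steps and an unspecified initial variance $\sigma_w^2$. The proof there relies on the one-parameter state evolution in \cite{BKMMZ}, which for $c^0=\one$ corresponds to $\sigma_w=0$, with $t\to\infty$ after $d\to\infty$. Part (iii) concerns that same regime, and we claim nothing about other initialisations. Parts (i) and (ii) do not involve the algorithm.

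\paragraph{Plan of the proof --}
The gradient of the posterior density integrates to zero, and the gradient of the risk vanishes at $\hat w$. Hence $\bar w$ and $\lambda\hat w$ both have the form $\sum_\mu g_\mu x_\mu$, and every overlap is an average over samples. Appendix \ref{app:cavity} evaluates one term of this average and deduces the limits. Appendix \ref{app:proofs} assembles the theorem.

\section{Consequences for uncertainty estimation}

Under $\N(0,\Sigma)$, the variable $z-\eta$ is independent of $(\eta,\omega)$ and has variance $1-q_\bo$. Therefore
\[
\E[\Phi(z/\tau)\mid\eta,\omega]=\Phi(\eta/\tau'),\qquad
\E[\Phi(z/\tau)\mid\omega]=\Phi\bigg(\frac{m\omega/q_\erm}{\sqrt{\tau^2+1-m^2/q_\erm}}\bigg).
\]
These give the calibration formulas of \cite[Theorem 3.3]{CLKZ} for the limiting law. Invertibility of $\Sigma$ adds that $m^2/q_\erm<q_\bo$. So the limiting test error of logistic regression strictly exceeds the Bayes error for every $\lambda>0$, although the gap observed in \cite{CLKZ} can be very small.

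\section{Discussion}

The theorems quoted in \cite{CLKZ} allow general priors, penalties and channels. The present model has more structure, and the proof is short because it uses it. The Gaussian prior and the ridge penalty express the estimators as sums over samples. Convexity makes them stable when a sample is removed. The price is that the argument does not extend as it stands to sparse priors or to likelihoods that are not log-concave. We have not tried to obtain rates of convergence.

\appendix

\section{Cavity derivation of the overlaps}\label{app:cavity}

We use the standard bound $\E\|X\|^2=O(1)$ \cite[Theorem 4.4.5]{Vershynin} and the Brascamp--Lieb inequality \cite[Theorem 5.1]{BL} in the following form.
\begin{quote}
(BL) If a probability density on $\R^d$ is $e^{-\|w\|^2/2}$ times a non-negative log-concave function, then its covariance is at most $I_d$.
\end{quote}
Two routine facts are used without comment. First, if $a\approx b$ and both are bounded in $L^2$, then $\E\|a-b\|\to0$, so we may take conditional expectations on both sides. Second, the Gaussian expectation of a continuous function of polynomial growth is continuous in the covariance and in any parameters. This remains true if the function also depends on $\sign(z+\tau\xi)$, as long as $z$ has positive variance. (Represent the Gaussian through the square root of its covariance and use dominated convergence.)

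A subscript ``$-$'' marks a quantity computed from the first $n-1$ samples. The $\sigma$-field $\F_-$ is generated by these samples and $\ws$. It is independent of $(x_n,\xi_n)$.

\subsection{Closing the cavity equations}

\begin{lemma}\label{lem:close}
Let $K\subset\R^k$ be compact and let $B,F:K\to\R^k$ be continuous. For each $d$, let $\theta,\theta_-\in K$ and $T_1,\dots,T_n\in\R^k$ be random. Assume that $\theta_-$ is $\F_-$-measurable, that the law of $(\theta,T_\mu)$ does not depend on $\mu$, that $\E\|T_n\|^2=O(1)$, and that
\[
B(\theta)\approx\frac1n\sum_\mu T_\mu,\qquad \theta\approx\theta_-,\qquad \E[T_n\mid\F_-]\approx F(\theta_-).
\]
Then $B=F$ has a solution in $K$. If the solution is unique, $\theta$ converges to it in probability.
\end{lemma}

\begin{proof}
The residual $\psi=B-F$ is bounded and uniformly continuous. Using the three relations in turn, the first together with the symmetry in $\mu$, we get
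\begin{align*}
\E\|\psi(\theta)\|^2&=\E\,\psi(\theta)\cdot(T_n-F(\theta))+o(1)\\
&=\E\,\psi(\theta_-)\cdot(T_n-F(\theta_-))+o(1)=o(1).
\end{align*}
By compactness $\psi$ has a zero, and $\|\psi\|$ is bounded away from $0$ outside any neighbourhood of its zeros.
\end{proof}

\subsection{Bayes-optimal estimation}

\subsubsection*{Step 1: The scalar equation}

Let $R=\phi/\Phi$. Then $R(u)=\E[G\mid G>-u]>-u$ and $R'(u)=-R(u)(u+R(u))$. Also $1+R'(u)=\mathrm{Var}(G\mid G>-u)>0$. Hence $-1<R'<0$, that is,
\begin{equation}\label{eq:lip}
0<-\partial_\omega\fo(y,\omega,V)<1/(V+\tau^2).
\end{equation}
If $z\sim\N(\eta,V)$ given $\eta$, the label $y$ has conditional probability $\Phi(y\eta/\sqrt{V+\tau^2})$. So $\fo=\fo(y,\eta,V)$ is its score, and differentiating in $\eta$ gives
\begin{equation}\label{eq:score}
\E[\fo\mid\eta]=0,\qquad \E[z-\eta\mid y,\eta]=V\fo,\qquad -\E\,\partial_\omega\fo=\E\fo^2 .
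\end{equation}

\begin{lemma}\label{lem:scalar}
Equation \eqref{eq:bo}, equivalently $q=(1-q)A(q)$, has a unique solution $q_\bo\in[0,1)$. It is positive and continuous in $\tau\ge0$. Moreover, $q<(1-q)A(q)$ exactly when $q<q_\bo$.
\end{lemma}

\begin{proof}
Put $h(u)=R(u)R(-u)$. This function is even and tends to $0$ at infinity. It decreases on $[0,\infty)$, because $(\log h)'(u)=(-u+R(-u))-(u+R(u))$ and $u+R(u)$ is increasing. With $D=1+\tau^2-q$, summing over $y$ gives $A(q)=\alpha\E h(\sqrt{q/D}\,G)/D$. Thus
\[
\frac{D}{1-q}\big(q-(1-q)A(q)\big)=q+\frac{\tau^2q}{1-q}-\alpha\E h\big(\sqrt{q/D}\,G\big).
\]
The right side is continuous in $(q,\tau)$, strictly increasing in $q$, and negative at $q=0$. As $q\to1$, it tends to $+\infty$ if $\tau>0$ and to $1$ if $\tau=0$.
\end{proof}

\subsubsection*{Step 2: Consequences of log-concavity}

The posterior satisfies (BL) for every $\tau\ge0$, so $Q\in[0,1]$. Given $\D$, the teacher $\ws$ is a sample from the posterior (the Nishimori identity). Chebyshev's inequality therefore gives
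\begin{equation}\label{eq:nishi}
\tfrac1d\,v\cdot\ws\approx\tfrac1d\,v\cdot\bar w\qquad\text{whenever $v$ is a function of $\D$ with }\|v\|^2=O_P(d).
\end{equation}
Also $\langle\|w\|^2\rangle/d=\E[\|\ws\|^2/d\mid\D]\approx1$, so
\begin{equation}\label{eq:Q}
Q\approx\tfrac1d\|\bar w\|^2\approx\tfrac1d\,\bar w\cdot\ws .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Let $w^1,w^2$ be independent posterior samples, and let $M$ be the Gram matrix of $(\bar w,w^1-\bar w,w^2-\bar w)/\sqrt d$. By (BL), its off-diagonal entries have second moment at most $1/d$. Each $w^j$ has unconditional law $\N(0,I_d)$, so \eqref{eq:Q} gives $M\approx\mathrm{diag}(Q,1-Q,1-Q)$. The mean square of the difference in the lemma is
\[
\E\prod_{j=1,2}\Big(\varphi(x\cdot w^j)-\E_G\,\varphi\big(x\cdot\bar w+\sqrt{1-Q}\,G\big)\Big).
\]
Integrating over $x$ first gives a bounded continuous function of $(Q,M)$. This function vanishes when $M=\mathrm{diag}(Q,1-Q,1-Q)$, since the two factors are then independent and centred given $x\cdot\bar w$. So the mean square tends to $0$.
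\end{proof}

The next lemma says that a little extra information cannot move the posterior mean far.

\begin{lemma}\label{lem:info}
Suppose that, given a $\sigma$-field $\mathcal G$, the teacher has a density as in (BL). Let $J$ take finitely many values, with Shannon entropy $\mathrm{Ent}(J)$. Then
\[
\E\big\|\E[\ws\mid\mathcal G,J]-\E[\ws\mid\mathcal G]\big\|^2\le2\,\mathrm{Ent}(J).
\]
\end{lemma}

\begin{proof}
Work conditionally on $\mathcal G$, and let $U=\ws-\E\ws$. Exponential tilts also satisfy (BL), so the Hessian of $a\mapsto\log\E e^{a\cdot U}$ is at most $I_d$. Hence $\E e^{a\cdot U}\le e^{\|a\|^2/2}$. If $J=j$ has probability $p_j>0$, take $a=\E[U\mid J=j]$. Jensen's inequality gives $p_je^{\|a\|^2}\le e^{\|a\|^2/2}$, so $\|a\|^2\le2\log(1/p_j)$. Average over $j$ and $\mathcal G$, and recall that conditioning reduces entropy.
\end{proof}

\subsubsection*{Step 3: Removing a sample}

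\begin{lemma}\label{lem:bayes}
For every $\tau\ge0$, we have $Q\approx q_\bo$.
\end{lemma}

\begin{proof}
Suppose first that $\tau>0$. The gradient of the posterior density integrates to zero, so
\[
\bar w=\sum_\mu g_\mu x_\mu,\qquad g_\mu=\langle\fo(y_\mu,x_\mu\cdot w,0)\rangle=\E[\fo(y_\mu,z_\mu,0)\mid\D].
\]
We apply Lemma \ref{lem:close} with $K=[0,1]$, $\theta=Q$, $B(q)=q$ and $T_\mu=\alpha z_\mu g_\mu$. By \eqref{eq:lip} and Jensen's inequality, $g_\mu$ is bounded in $L^4$, so $T_\mu$ is bounded in $L^2$. The first relation of the lemma is \eqref{eq:Q}. For the second, apply Lemma \ref{lem:info} with $J=y_n$ and $\mathcal G$ generated by $(\D_-,x_n)$. It gives $\E\|\bar w-\bar w_-\|^2\le2\log2$, so $Q\approx Q_-$ by \eqref{eq:Q}.

For the third, put $\eta_n=x_n\cdot\bar w_-$ and $\varphi(u)=\Phi(y_nu/\tau)$. Apply Lemma \ref{lem:gauss} to the first $n-1$ samples, for each of the two values of $y_n$. With Bayes' rule it gives
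\[
g_n=\frac{\langle\varphi'(x_n\cdot w)\rangle_-}{\langle\varphi(x_n\cdot w)\rangle_-}
\approx\frac{\E_G\,\varphi'(\eta_n+\sqrt{1-Q_-}\,G)}{\E_G\,\varphi(\eta_n+\sqrt{1-Q_-}\,G)}
=\fo(y_n,\eta_n,1-Q_-).
\]
Division is allowed because the second denominator is at least $\Phi(-|\eta_n|/\tau)$ and $\eta_n=O_P(1)$. Given $\F_-$, the pair $(z_n,\eta_n)$ is centred Gaussian. By \eqref{eq:Q}, its covariance is $\approx$ that of $(z,\eta)$ at $q=Q_-$. Hence $\E[T_n\mid\F_-]\approx F(Q_-)$, where, by \eqref{eq:score},
\[
F(q)=\alpha\E[z\fo(y,\eta,1-q)]=(1-q)A(q).
\]
Since $\tau>0$, the function $F$ is continuous on $[0,1]$ with $F(1)=0$. Lemmas \ref{lem:close} and \ref{lem:scalar} now give $Q\approx q_\bo$.

To reach zero noise, build the labels $y^\tau_\mu$ and $y^0_\mu$ from the same $\ws$ and $X$, and let $J=(y^\tau_\mu y^0_\mu)_{\mu\le n}$. Together with $J$, either data set determines the other. Applying Lemma \ref{lem:info} to both, we see that their posterior means satisfy
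\[
\tfrac1d\,\E\|\bar w^\tau-\bar w^0\|^2\le\tfrac8d\,\mathrm{Ent}(J)\le\tfrac{8n}d\,\mathrm{Ent}(y^\tau_1y^0_1).
\]
As $d\to\infty$, $\mathbb P(y^\tau_1\ne y^0_1)\to\arctan(\tau)/\pi$. So the bound vanishes when we then let $\tau\to0$. The claim follows from \eqref{eq:Q} and the continuity of $q_\bo$ in $\tau$.
\end{proof}

\subsection{ERM estimation}\label{app:erm}

\subsubsection*{Step 1: The scalar equations}

Primes on $\ell$ denote derivatives in $u$. The first three are bounded by $1$ in absolute value, and $\ell''>0$. Write $q_\erm=m^2+s^2$ with $s\ge0$, and set
\[
\omega=mz+sG,\qquad g=f_\erm(y,\omega,V),\qquad u=\omega+Vg .
\]
Then $g$ is the unique solution of $g=-\ell'(y,\omega+Vg)$. This equation defines it smoothly for all $V\ge0$, with
\[
0<|g|<1,\qquad -\partial_\omega g=\frac{\ell''(y,u)}{1+V\ell''(y,u)}.
\]
We claim that \eqref{eq:erm} is equivalent to
\begin{equation}\label{eq:BF}
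\big(\lambda m,\ \lambda(m^2+s^2),\ 1-\lambda V\big)=\alpha\,\E\big(zg,\ ug,\ -V\partial_\omega g\big).
\end{equation}
The third coordinate says $V(\lambda+\hat V)=1$, which forces $V>0$. The first then says $m=V\hat m$. Given these two, integration by parts yields $\alpha\E Gg=-s\hat V=\lambda s-s/V$, so
\[
\alpha\E ug=\lambda(m^2+s^2)-s^2/V+V\hat q.
\]
The second coordinate therefore says $s^2=V^2\hat q$, which is the remaining equation of \eqref{eq:erm}. For later use, every solution satisfies, with $\kappa=s/V$,
\begin{equation}\label{eq:moments}
\alpha\E zg=\lambda m,\qquad \alpha\E Gg=\lambda s-\kappa,\qquad \alpha\E g^2=\kappa^2>0 .
\end{equation}

\begin{lemma}\label{lem:unique}
Equation \eqref{eq:BF} has at most one solution $(m,s,V)$ with $s,V\ge0$.
\end{lemma}

\begin{proof}
Realise two solutions with the same $(z,G,\xi)$, and let $\Delta$ denote the difference between them. By Cauchy--Schwarz, $\alpha\E g_1g_2\le\kappa_1\kappa_2$, so
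\[
\alpha\E[\Delta(Vg)\,\Delta g]\ge V_1\kappa_1^2+V_2\kappa_2^2-(V_1+V_2)\kappa_1\kappa_2=\Delta s\,\Delta\kappa .
\]
Since $u=mz+sG+Vg$, this and \eqref{eq:moments} give
\[
\alpha\E[\Delta u\,\Delta g]\ge\lambda(\Delta m)^2+\lambda(\Delta s)^2 .
\]
But $g=-\ell'(y,u)$ is strictly decreasing in $u$, so $\Delta u\,\Delta g<0$ unless $\Delta u=0$. Hence $\Delta m=\Delta s=0$, and $\Delta u=\Delta g=0$ almost surely. Finally $\Delta V=0$, because $g\neq0$.
\end{proof}

\subsubsection*{Step 2: Removing a sample}

\begin{lemma}\label{lem:ermconv}
The system \eqref{eq:erm} has a unique solution, and $\hat w\cdot\ws/d\approx m$ and $\|\hat w\|^2/d\approx q_\erm$.
\end{lemma}

\begin{proof}
Put $u_\mu=x_\mu\cdot\hat w$, $g_\mu=-\ell'(y_\mu,u_\mu)$ and $\ell''_\mu=\ell''(y_\mu,u_\mu)$. The stationarity condition and the Hessian at $\hat w$ are
\begin{equation}\label{eq:kkt}
\lambda\hat w=\sum_\mu g_\mu x_\mu,\qquad H=\lambda I_d+\sum_\mu\ell''_\mu x_\mu x_\mu^\top .
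\end{equation}
Let $m_d$ be the signed component of $\hat w/\sqrt d$ along $\ws$, let $s_d$ be the length of its orthogonal part, and let $V_d=\tr H^{-1}/d$. Since $\lambda\|\hat w\|^2/2\le L(0)=n\log2$ and $V_d\le1/\lambda$, the vector $\theta=(m_d,s_d,V_d)$ lies in a fixed compact set. So does $\theta_-=(m_-,s_-,V_-)$.

We apply Lemma \ref{lem:close} with $B$ and $F$ the two sides of \eqref{eq:BF}, and
\[
T_\mu=\alpha\big(z_\mu g_\mu,\ u_\mu g_\mu,\ \ell''_\mu\,x_\mu^\top H^{-1}x_\mu\big).
\]
This is bounded in $L^2$, because $\E u_\mu^2=\E\|X\hat w\|^2/n=O(1)$ and the last coordinate lies in $[0,\alpha]$. Take the inner product of the first identity in \eqref{eq:kkt} with $\ws$ and with $\hat w$, and the trace of the second against $H^{-1}$. This gives $B(\theta)\approx\frac1n\sum_\mu T_\mu$.

For the other two relations we approximate $\hat w$ by one Newton step from $\hat w_-$. In the rest of this proof, set
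\[
\omega=x_n\cdot\hat w_-,\quad g=f_\erm(y_n,\omega,V_-),\quad u=\omega+V_-g,\quad b=H_-^{-1}x_n,\quad \tilde w=\hat w_-+gb .
\]
Given $\F_-$, the variable $x_n\cdot b$ has mean $V_-$ and variance at most $2/(\lambda^2d)$. For $\mu<n$, the variable $x_\mu\cdot b$ is conditionally centred Gaussian with variance at most $\|x_\mu\|^2/(\lambda^2d)$. Hence
\begin{equation}\label{eq:small}
x_n\cdot b\approx V_-,\qquad \sum_{\mu<n}(x_\mu\cdot b)^4\approx0 .
\end{equation}
Expand $\nabla L_-$ around its zero $\hat w_-$, and use $H_-b=x_n$:
\[
\nabla L(\tilde w)=\big[g+\ell'(y_n,\omega+g\,x_n\cdot b)\big]x_n+\sum_{\mu<n}r_\mu x_\mu,\qquad |r_\mu|\le(x_\mu\cdot b)^2 .
\]
The bracket is at most $|x_n\cdot b-V_-|$ in absolute value. The sum has norm at most $\|X\|(\sum r_\mu^2)^{1/2}$. By \eqref{eq:small} and strong convexity,
\[
\|\hat w-\tilde w\|\le\|\nabla L(\tilde w)\|/\lambda\approx0 .
\]
Together with \eqref{eq:small}, this gives
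\[
\|\hat w-\hat w_-\|=O_P(1),\qquad u_n\approx u,\qquad g_n\approx g,\qquad \max_{\mu<n}|x_\mu\cdot(\hat w-\hat w_-)|\approx0 .
\]
The first relation gives $(m_d,s_d)\approx(m_-,s_-)$. The last shows that $H_0=H-\ell''_nx_nx_n^\top$ satisfies $\|H_0-H_-\|\approx0$. Both matrices are at least $\lambda I_d$, so $\|H_0^{-1}-H_-^{-1}\|\approx0$. By the Sherman--Morrison formula, $H^{-1}-H_0^{-1}$ has rank one and norm at most $1/\lambda$, so $V_d\approx V_-$. The same formula gives
\[
\ell''_n\,x_n^\top H^{-1}x_n=\frac{\ell''_n\,x_n^\top H_0^{-1}x_n}{1+\ell''_n\,x_n^\top H_0^{-1}x_n}\approx\frac{V_-\ell''(y_n,u)}{1+V_-\ell''(y_n,u)}=-V_-\partial_\omega g .
\]
Thus $\theta\approx\theta_-$ and $T_n\approx\alpha(z_ng,\,ug,\,-V_-\partial_\omega g)$. Given $\F_-$, the pair $(z_n,\omega)$ is centred Gaussian, with covariance $\approx$ that of $(z,m_-z+s_-G)$. So $\E[T_n\mid\F_-]\approx F(\theta_-)$. Lemmas \ref{lem:close} and \ref{lem:unique} finish the proof.
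\end{proof}

\section{Proof of the theorem}\label{app:proofs}

\subsection{Joint density of estimators}

\paragraph{Proof of (i).}
Lemmas \ref{lem:scalar}, \ref{lem:bayes} and \ref{lem:ermconv}, with \eqref{eq:Q}, give existence, uniqueness and the limit of every overlap except $\bar w\cdot\hat w/d$. That one tends to $m$, by \eqref{eq:nishi} with $v=\hat w$.

As a limit of Gram matrices, $\Sigma$ is positive semidefinite. Writing $q=q_\bo$, its determinant is $(1-q)(q\,q_\erm-m^2)$. Suppose this vanishes. Then $m^2/s^2=q/(1-q)=A(q)$. The variable $\eta=q\omega/m$ satisfies $\E z\eta=\E\eta^2=q$ and $(z-\eta)/(1-q)=z-(m/s)G$. Since $g$ is a function of $(y,\eta)$, equations \eqref{eq:score} and \eqref{eq:moments} give
\[
\alpha\E[\fo(y,\eta,1-q)\,g]=\alpha\E[(z-(m/s)G)\,g]=m\kappa/s .
\]
The square of this is $A(q)\kappa^2=\alpha\E\fo^2\cdot\alpha\E g^2$. So equality holds in Cauchy--Schwarz, and $\fo(y,\eta,1-q)$ is a constant multiple of $g$. This is impossible, because $g$ is bounded and $R(u)\to\infty$ as $u\to-\infty$. \qed

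\paragraph{Proof of (ii).}
Lemmas \ref{lem:gauss} and \ref{lem:bayes} give $\hat f_\bo(x)\approx\Phi(x\cdot\bar w/\tau')$. For $\tau=0$, squeeze the indicator between continuous functions and use $q_\bo<1$. Given $(\ws,\D)$, the vector $(x\cdot\ws,x\cdot\bar w,x\cdot\hat w)$ is centred Gaussian, and its covariance is the Gram matrix in (i). So it converges in law to $\N(0,\Sigma)$. The continuous mapping theorem gives the limit law, and a change of variables gives \eqref{eq:rho}. \qed

\subsection{GAMP optimality}\label{app:gamp}

It remains to prove (iii). For vectors, write $a\simeq b$ if $\|a-b\|/\sqrt d\approx0$.

\subsubsection*{Step 1: A scalar random walk}

Set $A_{-1}=0$ and, for $t\ge0$,
\[
V_t=\frac1{1+A_{t-1}},\qquad q_t=1-V_t,\qquad A_t=A(q_t),\qquad \delta_t=A_t-A_{t-1}.
\]
Clearly $\delta_0>0$. Suppose that $\delta_0,\dots,\delta_{t-1}>0$. With independent standard Gaussians $G_r$ and with $\Gamma_{-1}=0$, define up to time $t$
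\[
S_0=z,\qquad S_{r+1}=S_r+\sqrt{\delta_r}\,G_r,\qquad \Omega_r=z-V_rS_r,\qquad \Gamma_r=\fo(y,\Omega_r,V_r).
\]
For $r\le t$ we have $\E S_rS_t=1/V_r$, so $\E\Omega_rS_t=0$. Hence $z\sim\N(\Omega_t,V_t)$ given $\Omega_0,\dots,\Omega_t$. In particular $\alpha\E\Gamma_t^2=A_t$, and \eqref{eq:score} gives $\Gamma_t=\E[S_t\mid y,\Omega_0,\dots,\Omega_t]$. It follows that, for $r\le t$,
\begin{equation}\label{eq:cov}
\alpha\E\Gamma_r\Gamma_t=\alpha\E\Gamma_rS_t=A_r,\qquad \alpha\E S_r\Gamma_t=A_tV_t/V_r .
\end{equation}
The first holds because $S_t-S_r$ is independent of $\Gamma_r$. The second holds because $V_rS_r-V_tS_t=\Omega_t-\Omega_r$ is orthogonal to $\Gamma_t$.

By \eqref{eq:cov}, $\delta_t=\alpha\E(\Gamma_t-\Gamma_{t-1})^2$. This is positive, since $\Gamma_t$ is strictly monotone in $G_{t-1}$ by \eqref{eq:lip}, while $\Gamma_{t-1}$ does not depend on it. So the construction continues for all $t$, and $q_t$ is strictly increasing. The inequality $q_t<q_{t+1}$ reads $q_t<(1-q_t)A(q_t)$, so $q_t<q_\bo$ by Lemma \ref{lem:scalar}. The limit of $q_t$ solves \eqref{eq:bo} and therefore equals $q_\bo$.

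\subsubsection*{Step 2: An explicit trajectory}

We now realise the walk using $X$. Start from $e_0=\ws$, $\bm S_0=X\ws$ and $\bm\Gamma_{-1}=0$. For $t\ge0$, define
\begin{gather*}
\bm\Omega_t=\bm S_0-V_t\bm S_t,\qquad \bm\Gamma_t=\fo(\bm y,\bm\Omega_t,V_t),\qquad k_t=\bm\Gamma_t-\bm\Gamma_{t-1},\\
e_{t+1}=-P_tX^\top k_t,\qquad \bm S_{t+1}=\bm S_t+\Pi_tXe_{t+1}.
\end{gather*}
Here $P_t$ and $\Pi_t$ are the orthogonal projections onto $\{e_0,\dots,e_t\}^\perp$ and $\{k_0,\dots,k_t\}^\perp$, with $\Pi_{-1}=I_n$.

Reveal $\ws$ and the label noises, and then $Xe_0,X^\top k_0,Xe_1,X^\top k_1,\dots$ in this order. Each vector being multiplied is determined by what came before, and orthogonal components of a Gaussian matrix are independent. By induction, the unexplored block of $X$ therefore has the conditional law of the same block of an independent copy of $X$. This block is $\Pi_{t-1}XP_t$ just before $X^\top k_t$ is revealed, and $\Pi_tXP_t$ just before $Xe_{t+1}$ is revealed.

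We claim that the empirical law of the rows of $(\bm y,\bm S_0,\dots,\bm S_t)$ converges in probability, together with its second moments, to the law of $(y,S_0,\dots,S_t)$. For $t=0$ this is the law of large numbers. Assume it at time $t$. By \eqref{eq:lip} and \eqref{eq:cov}, the Gram matrix of $(k_0,\dots,k_t)/\sqrt d$ tends to $\mathrm{diag}(\delta_0,\dots,\delta_t)$, so $\Pi_{t-1}k_t\simeq k_t$. Deleting a bounded number of directions changes a standard Gaussian vector by $O_P(1)$ in norm. Hence
\[
e_{t+1}\simeq-(\Pi_{t-1}XP_t)^\top k_t\simeq\sqrt{\delta_t}\,\bm G,\qquad
\bm S_{t+1}-\bm S_t=(\Pi_tXP_t)e_{t+1}\simeq\sqrt{\delta_t}\,\bm G',
\]
where, on an enlarged probability space, $\bm G$ and $\bm G'$ are standard Gaussian vectors, each independent of what was revealed before it. The conditional law of large numbers gives the claim at time $t+1$.

Put $p_t=e_0+\dots+e_t$. The $e_r$ are orthogonal, so $p_r\cdot p_t/d\approx1/V_r$ for $r\le t$. We next show that
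\begin{equation}\label{eq:traj}
Xp_t\simeq\bm S_t-\bm\Gamma_{t-1},\qquad X^\top\bm\Gamma_t\simeq\ws+A_tV_tp_t-p_{t+1}.
\end{equation}
By construction $X^\top k_r\in\mathrm{span}(e_0,\dots,e_{r+1})$. So $k_r\cdot Xe_{t+1}$ equals $0$ for $r<t$ and $-\|e_{t+1}\|^2$ for $r=t$. Thus $(I_n-\Pi_t)Xe_{t+1}\simeq-k_t$, and summing over time gives the first relation.

Both sides of the second relation lie in the span of $p_0,\dots,p_{t+1}$, whose normalised Gram matrix has an invertible limit. So it suffices to compare their inner products with $p_r/d$ for $r\le t+1$. By the first relation and \eqref{eq:cov}, the left side gives in the limit
\[
\alpha\E[(S_r-\Gamma_{r-1})\Gamma_t]=A_tV_t/V_{\min(r,t)}-A_{r-1}.
\]
The right side gives $1+A_tV_t/V_{\min(r,t)}-1/V_r$, which is the same number.

Let $W_t=\ws-V_tp_t$. Then $W_0=0$, and \eqref{eq:traj} becomes
\begin{equation}\label{eq:ideal}
\bm\Omega_t\simeq XW_t-V_t\bm\Gamma_{t-1},\qquad W_{t+1}\simeq V_{t+1}(X^\top\bm\Gamma_t+A_tW_t).
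\end{equation}
This is the GAMP recursion with scalar variances.

\subsubsection*{Step 3: The algorithm follows this trajectory}

We check that each operation in Algorithm \ref{alg} preserves $\simeq$.

Multiplication by $X$ or $X^\top$ does, since $\|X\|=O_P(1)$. The matrix $N=X\odot X-\one\one^\top/d$ has independent centred entries. In $\tr(N^\top N)^2$ only $O(d^3)$ terms have non-zero mean, and each mean is $O(d^{-4})$. So $\E\|N\|^4=O(1/d)$, and we may replace $X\odot X$ by $\one\one^\top/d$.

By chi-squared tail bounds, with probability tending to one all row sums of $X\odot X$ lie in $[1/2,2]$ and all column sums are at most $2\alpha$. On this event, \eqref{eq:lip} shows inductively that the entries of $c^t$, $v^t$ and $a^t$ lie in $[\epsilon_t,1]$, $[\epsilon_t/2,2]$ and $[0,4\alpha/\epsilon_t]$ respectively, for constants $\epsilon_t>0$. On these ranges every entrywise operation is continuous with at most linear growth. By truncation, such an operation preserves $\simeq$ when the squared entries of the comparison vectors are uniformly integrable. This holds for $\bm\Omega_t$ and $\bm\Gamma_t$ by the claim in Step 2. It holds for $W_t$ because $W_t$ is $\simeq$ a vector of i.i.d.\ Gaussians.

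Now follow the algorithm line by line, using \eqref{eq:ideal}, and using the last identity of \eqref{eq:score} for $a^t$. Induction on $t$ gives
\[
v^t\simeq V_t\one,\quad \omega^t\simeq\bm\Omega_t,\quad g^t\simeq\bm\Gamma_t,\quad a^t\simeq A_t\one,\quad c^{t+1}\simeq V_{t+1}\one,\quad \hat w^{t+1}\simeq W_{t+1}.
\]
Therefore $\hat w^t\cdot\ws/d\approx1-V_t=q_t$ and $\|\hat w^t\|^2/d\approx1-2V_t+V_t=q_t$. The iterate $\hat w^t$ is a function of $\D$, so \eqref{eq:nishi} gives $\hat w^t\cdot\bar w/d\approx q_t$. Hence $\|\hat w^t-\bar w\|^2/d\approx q_\bo-q_t$.

Finally, $c^t\cdot(x\odot x)\approx1-q_t$, and $x\cdot(\hat w^t-\bar w)$ has conditional variance $\approx q_\bo-q_t$. So the GAMP confidence and $\hat f_\bo(x)$ differ by a quantity that tends to $0$ in probability as $d\to\infty$ and then $t\to\infty$. This proves (iii). \qed

\end{document}
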